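# On Sketching for Gaussian Process Regression with Guarantees Uniform over the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström sketching makes Gaussian Process Regression (GPR) affordable, but its guarantees concern a kernel that is fixed before the sketch is drawn. In practice the kernel is learned afterwards, from the sketch. Malaviya et al. bound the errors in the predictive mean, predictive variance and negative log marginal likelihood under ridge leverage score sampling for one fixed kernel. We prove that a single sample, drawn by the same procedure for a reference kernel, gives such guarantees simultaneously for an infinite-dimensional class of stationary kernels. For an RBF reference, the class contains every RBF kernel with a smaller Mahalanobis metric, and every stationary kernel of sufficiently small bandwidth and amplitude. For arbitrary inputs in $\mathbb R^d$, the sketch size is $\tilde O(d\cdot d_{\rm eff})$, where $d_{\rm eff}$ is the effective dimension of the reference kernel. We also show that any choice of landmarks can require $\Omega(d\cdot d_{\rm eff})$ points, so this size is optimal up to logarithms. At the original sketch size, with no factor $d$, we obtain an oracle inequality for marginal likelihood training over the whole class.

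## 1 Introduction

GPR supplies predictions, error bars and a criterion for selecting its own kernel. An approximation to GPR should therefore remain accurate for the kernel that is eventually selected.

**Gaussian Process Regression.** We observe $y_i=f(x_i)+\xi_i$ at inputs $x_1,\dots,x_n\in\mathbb R^d$. Here $f$ is a centered Gaussian process with kernel $k$, and the $\xi_i$ are independent $\mathcal N(0,\sigma_\xi^2)$. Write $K$ for the kernel matrix. Our running example is the RBF kernel with metric $A\succeq0$,

$$k_{s,A}(x,x')=s\exp\left(-\tfrac12(x-x')^\top A(x-x')\right).\tag{1}$$

Taking $A=\ell^{-2}I$ gives the isotropic kernel. Taking $A$ diagonal gives automatic relevance determination (ARD).

**Prediction at Test Time.** With $k_*=(k(x_*,x_i))_{i\le n}$, the latent value at $x_*$ has posterior mean and variance

$$\mu(x_*)=k_*^\top(K+\sigma_\xi^2I)^{-1}y,\qquad \mathrm{Var}(x_*)=k(x_*,x_*)-k_*^\top(K+\sigma_\xi^2I)^{-1}k_*.\tag{2}$$

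**Learning via Marginal Likelihood.** The kernel and the noise level are chosen to minimize the negative log marginal likelihood (NLML),

$$\mathcal L=\tfrac12y^\top(K+\sigma_\xi^2I)^{-1}y+\tfrac12\log\det(K+\sigma_\xi^2I)+\tfrac n2\log2\pi.\tag{3}$$

**Computational Challenges.** Direct evaluation of (2) and (3) takes cubic time for each kernel tried. Malaviya et al. replace $K$ by a sketch built from its ridge leverage scores, and bound the three resulting errors. Their sampling distribution and their success event both depend on $K$. The bounds therefore stop applying once the optimizer changes the kernel. We determine how large a sketch must be for the bounds to survive this change.

## 2 Nyström Sketching for a Family of Kernels

**Nyström approximation.** A *sampling matrix* is a matrix $S\in\mathbb R^{n\times m}$ whose columns are positive multiples of coordinate vectors. For $\gamma>0$, set

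$$L_\gamma=KS(S^\top KS+\gamma I)^{-1}S^\top K.$$

Let $\mu_S$, $\mathrm{Var}_S$ and $\mathcal L_S$ denote (2) and (3) with $L_\gamma$ in place of $K$. These are the estimators of Malaviya et al. We use the same $S$ for every kernel.

**Computational complexity.** By the Woodbury identity, each kernel costs $O(nm)$ kernel evaluations and $O(nm^2)$ arithmetic operations when $m\le n$.

**Our Contributions.** We draw $S$ from the ridge leverage scores of a reference kernel and consider all kernels that the reference *dominates* (Definition 2).

1. A sketch of size $\tilde O(d\cdot d_{\rm eff})$ is accurate for all dominated kernels at once (Theorem 1). The kernel may thus be chosen after seeing the sketch.
2. The resulting bounds on the mean, variance and NLML hold for all responses and test points, and contain no explicit factor of $n$ (Theorems 2–4).
3. At the sketch size of Malaviya et al., minimizing $\mathcal L_S$ over the class approximately minimizes $\mathcal L$ (Corollary 1).
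4. The factor $d$ in the first result is necessary for every method of choosing landmarks, already for ARD kernels (Theorem 5).

**Scope of novelty.** The main new result is the simultaneous guarantee, together with its matching lower bound. A union bound over hyperparameters would cost a factor of order $d^2$ for the family (1), and does not directly apply to a class with infinitely many parameters. The passage from a spectral bound to Theorems 2–4 is elementary. Estimates of a similar kind are known for a fixed kernel, as discussed next.

## 3 Related Work

El Alaoui & Mahoney (2015) analyzed ridge leverage score sampling for kernel ridge regression, and Musco & Musco (2017) gave a fast recursive implementation. For GPR, Calandriello et al. (2019) proved relative bounds on the variance. Burt et al. (2020) bounded the Kullback–Leibler divergence of the sparse variational posterior. Xun (2026) characterized that divergence and the worst standardized error of the mean. These results, like those of Malaviya et al., concern a given kernel. Burt et al. point out the difficulty of controlling the divergence uniformly over hyperparameters.

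The closest work on many kernels concerns signals on a one-dimensional interval. Avron et al. (2019) found one sampling distribution suitable for every stationary kernel of bounded effective dimension. Meyer & Musco (2020) combined it with a net over hyperparameters, paying the logarithm of the size of the net. We allow arbitrary datasets in any dimension, and our main bound does not count hyperparameters. In exchange, we need a reference kernel.

Our proof borrows from work on restricted isometries. Rudelson & Vershynin (2008) applied Maurey's empirical method to subsampled Fourier matrices. The counting of approximate level sets follows Bourgain (2014) and Haviv & Regev (2017). Dai & Temlyakov (2021) treat related discretization problems for sparse combinations from a fixed dictionary. We also use length-squared sampling with a median of means, as in Tang (2019). The new ingredient is Lemma 2, which represents the functions of all dominated kernels in one dictionary adapted to the ridge leverage scores.

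## 4 Algorithms

Fix a stationary reference kernel $k_0$ with $k_0(x,x)=\sigma_f^2$ and kernel matrix $K_0$.

**Definition 1.** The ridge leverage scores and effective dimension of the reference kernel are

$$l_i=[K_0(K_0+\gamma I)^{-1}]_{ii},\qquad d_{\rm eff}=\sum_il_i.$$

**Algorithm 1: One sketch for many kernels**

1. Choose probabilities $p_i\ge\beta l_i/d_{\rm eff}$, where $\beta\in(0,1]$.
2. Draw $i_1,\dots,i_m$ independently from $p$. Let column $j$ of $S$ be $e_{i_j}/\sqrt{mp_{i_j}}$.
3. For each kernel requested later, form $L_\gamma$ using this $S$.

For $\gamma=\sigma_\xi^2$, steps 1 and 2 are the sampler of Malaviya et al. We take the scores at level $\gamma$, which keeps the sketch independent of the noise level being learned.

## 5 Theoretical Guarantees

We state the guarantee for the sketch, then its consequences for GPR, and then the lower bound. All proofs are in the appendix.

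**Setup.** Put $D=d_{\rm eff}/\beta$, so that $l_i\le Dp_i$. We assume $1\le d_{\rm eff}\le D\le n$. Let

$$\rho=\sigma_f^2/\gamma,\qquad M=n+\rho,\qquad \tau=(60M)^{-4},\qquad R=\max_i\|x_i\|.$$

All kernels are real, continuous and stationary. Thus $k(x,x')=\int e^{\mathrm i\langle\omega,x-x'\rangle}d\nu(\omega)$ for a finite spectral measure $\nu$. Fix any $B$ such that the spectral measure of $k_0$ has mass at most $\tau\sigma_f^2/2$ outside the ball of radius $B$, and set

$$\Lambda=\log\big(M(1+BR)\big).$$

For an RBF reference with shortest lengthscale $\ell$, one can take $\Lambda=O(\log(Md(1+R/\ell)))$. The letter $C$ denotes absolute constants, and $\circ$ is the entrywise product.

**Definition 2.** A kernel $k$ with spectral measure $\nu$ is *dominated* if there is a probability measure $c$ on $\mathbb R^d$ such that

$$K\circ K_c\preceq K_0,\qquad\text{where }(K_c)_{ij}=\int e^{\mathrm i\langle\zeta,x_i-x_j\rangle}dc(\zeta),$$

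and such that $\nu(\|\omega\|>B)\le\tau\sigma_f^2$ and $c(\|\zeta\|>B)\le\tau$.

The reference dominates itself, with $c$ the point mass at zero. The freedom to choose $c$ is what admits changes of lengthscale, since the inequality $K\preceq K_0$ generally fails for them.

**Proposition 1 (Examples).** *The following kernels are dominated on every dataset.*

1. *If $k_0=k_{\sigma_f^2,A_0}$: every $k_{s,A}$ with $0<s\le\sigma_f^2$ and $0\preceq A\preceq A_0$.*
2. *If $k_0$ is an isotropic Matérn kernel or a product of one-dimensional Matérn kernels: every kernel obtained by increasing its lengthscales or decreasing its amplitude.*
3. *If $k_0$ is the isotropic RBF kernel with lengthscale $\ell$: every stationary kernel with $k(x,x)\le\sigma_f^2/e$ whose spectral measure is supported in $\{\|\omega\|\le1/(\ell\sqrt{d+1})\}$.*

We call $S$ *accurate* for $K$ if

$$K^{1/2}SS^\top K^{1/2}+\gamma I\succeq\tfrac12(K+\gamma I).\tag{4}$$

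This is the spectral event from which Malaviya et al. derive their Theorems 2–4, with their parameter $t=1/2$.

**Theorem 1 (One Sketch for All Dominated Kernels).** *Let $S$ be produced by Algorithm 1, and let $\delta\in(0,1)$. If*

$$m\ge C\,\frac{d_{\rm eff}}\beta\left(d\,\Lambda\log^2(2D)+\log\frac1\delta\right),\tag{5}$$

*then with probability at least $1-\delta$, $S$ is accurate for all dominated kernels simultaneously.*

Smaller families need fewer samples.

**Proposition 2 (Small Families).** *Each of the following holds with probability at least $1-\delta$.*

1. *For any one dominated kernel chosen independently of $S$, the sketch is accurate if $m\ge8D\log(n/\delta)$.*
2. *In Proposition 1(1), restrict $A$ to a fixed linear space of dimension $r$. The sketch is accurate for all these kernels simultaneously if $m\ge16D\big(r\log(1+2n^4\rho)+\log(n/\delta)\big)$.*

Part 1 uses no more than the $8(D+1/6)\log(n/\delta)$ samples of Malaviya et al. Their setting is the case $k=k_0$.

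In Theorems 2–4 we assume (5), fix $\varepsilon>0$, and write

$$\varepsilon'=\varepsilon(1+\varepsilon),\qquad q(y)=y^\top(K+\sigma_\xi^2I)^{-1}y.$$

**The three theorems hold on one event of probability at least $1-\delta$, for all dominated kernels, all $\sigma_\xi^2\ge2\gamma/\varepsilon$, all $y$ and all $x_*$.** Their proofs use the sketch only through (4), so they also apply to the families of Proposition 2 at those sketch sizes.

### 5.1 Predictive Mean Estimation using Sketching

**Theorem 2 (Uniform Predictive Mean Approximation).**

$$|\mu(x_*)-\mu_S(x_*)|\le\varepsilon'\sqrt{\mathrm{Var}(x_*)\,q(y)}.$$

**Remark.** The error is measured in units of the exact posterior standard deviation of the selected kernel. The bound is therefore smaller where that model is more certain.

### 5.2 Predictive Variance Estimation using Sketching

**Theorem 3 (Uniform Predictive Variance Approximation).**

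$$(1-\varepsilon')\,\mathrm{Var}(x_*)\le\mathrm{Var}_S(x_*)\le\mathrm{Var}(x_*).$$

**Remark.** Corollary 3 of Malaviya et al. is uniform in $x_*$ for one kernel, and has an additive error proportional to $\sqrt n$. Here the error is relative.

### 5.3 Negative Log Marginal Likelihood Approximation

**Theorem 4 (Uniform NLML Approximation).**

$$-\frac\varepsilon2\,d_{\rm eff}\le\mathcal L_S-\mathcal L\le\frac{\varepsilon'}2\,q(y).$$

**Remark.** The log-determinant term in Theorem 4 of Malaviya et al. has order $n\gamma/\sigma_\xi^2$ when most eigenvalues lie below the noise level. Taking $\varepsilon=2\gamma/\sigma_\xi^2$ replaces $n$ by $d_{\rm eff}$.

The lower inequality in Theorem 4 holds for the entire class as soon as $S$ is accurate for $K_0$ alone. This gives a training guarantee with no factor $d$.

**Corollary 1 (Kernel Learning at the Original Sketch Size).** *Let $m\ge8D\log(n/\delta)$. Let $\Theta$ be any set of pairs $(k,\sigma_\xi^2)$ with $k$ dominated and $\sigma_\xi^2\ge2\gamma/\varepsilon$. Fix $y$ and a comparator $\theta^\star\in\Theta$, such as a minimizer of $\mathcal L$. With probability at least $1-2\delta$, every minimizer $\hat\theta$ of $\mathcal L_S$ over $\Theta$ satisfies*

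$$\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)+\frac{\varepsilon'}2\,q_{\theta^\star}(y)+\frac\varepsilon2\,d_{\rm eff}.$$

### 5.4 Optimality of the Sketch Size

**Theorem 5 (Lower Bound).** *Let $d,g\ge2$ and $u\ge1$ be integers, and let $\gamma=1$. There are $n=ug(d-1)$ inputs in $\mathbb R^d$ and an isotropic RBF reference with $g/2\le d_{\rm eff}\le20g$ and $\Lambda=O(\log n)$ for which the following holds.*

*For every sampling matrix with*

$$m<\frac{(d-1)\,d_{\rm eff}}{40},$$

*some dominated ARD kernel violates each of the conclusions of Theorems 2–4, with $\sigma_\xi^2=4$ and $\varepsilon=1/2$. Its sketched variance is negative at a training input.*

Thus (5) is optimal up to logarithmic factors, even among deterministic methods with arbitrary weights. Up to those factors, the whole dominated class costs no more in the worst case than the ARD kernels alone.

## 6 Conclusion

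One ridge leverage score sample supports GPR with every dominated kernel, and the worst-case price of this uniformity is the input dimension, up to logarithms. The bounds use the effective dimension of the reference, which can be much larger than that of the selected kernel. We have not closed the logarithmic gap between Theorems 1 and 5, and we do not establish domination for non-product ARD Matérn kernels. The results are theoretical and the constants are not optimized.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.
- J. Bourgain. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 2014.
- D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 2020.
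- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. COLT, 2019.
- F. Dai and V. Temlyakov. Universal sampling discretization. arXiv:2107.11476, 2021.
- A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
- C. Halgreen. Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.
- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*, 2017.
- J. Malaviya, R. Chhaya, A. Dasgupta and S. Shit. On sketching for Gaussian process regression with new statistical guarantees. OpenReview NmwrhyuVEu.
- R. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. arXiv:2006.08035, 2020.
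- C. Musco and C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC, 2019.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.

## A Appendix

### A.1 Common Theoretical Setup

Throughout Appendix A we divide all kernels by $\gamma$. Thus $\gamma=1$ and $\sigma_f^2=\rho$. Write $H_0=K_0(K_0+I)^{-1}$ and $\phi_\omega=(e^{\mathrm i\langle\omega,x_j\rangle})_{j\le n}$. Then

$$K=\int\phi_\omega\phi_\omega^*\,d\nu(\omega),\qquad K\circ K_c=\iint\phi_{\omega+\zeta}\phi_{\omega+\zeta}^*\,d\nu(\omega)\,dc(\zeta).\tag{6}$$

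Comparing diagonals in Definition 2 gives $\nu(\mathbb R^d)\le\rho$. Since $n\rho=\operatorname{Tr}K_0\ge d_{\rm eff}\ge1$, we also have

$$l_i\ge\frac{\rho}{1+n\rho}\ge\frac1{2n},\qquad p_i\ge\frac{l_i}D\ge\frac1{2n^2}.\tag{7}$$

We use the standard fact that $ff^\top\preceq K$ if and only if $f=K^{1/2}z$ for some $\|z\|\le1$.

**Lemma 1 (Residual Domination).** *Let $k$ be dominated, let $S$ be any sampling matrix, and let $L_{0,\gamma}$ be the sketch of $K_0$. Then*

$$(K-L_\gamma)_{ii}\le(K_0-L_{0,\gamma})_{ii}\qquad\text{for all }i.$$

*In particular, taking $S=I$ gives $[K(K+I)^{-1}]_{ii}\le l_i$.*

*Proof.* Completing the square shows that

$$(K-L_\gamma)_{ii}=\min_{v\in\mathbb C^m}\ (e_i-Sv)^*K(e_i-Sv)+\|v\|^2.$$

Let $v$ attain this minimum for $K_0$, and put $U_\zeta=\operatorname{diag}(\phi_\zeta)$. Each column of $S$ has one nonzero entry. Hence $U_\zeta^*(e_i-Sv)$ equals a scalar of modulus one times $e_i-Sv_\zeta$, for some $v_\zeta$ with $\|v_\zeta\|=\|v\|$. Since $K_0\succeq K\circ K_c=\int U_\zeta KU_\zeta^*\,dc$,

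$$(K_0-L_{0,\gamma})_{ii}\ge\int\Big[(e_i-Sv_\zeta)^*K(e_i-Sv_\zeta)+\|v_\zeta\|^2\Big]dc\ge(K-L_\gamma)_{ii}.\qquad\square$$

### A.2 Proof of Proposition 1

For part 1, take $c=\mathcal N(0,A_0-A)$. Then $K\circ K_c=(s/\sigma_f^2)K_0$.

For part 2, a Matérn correlation with lengthscale $\ell$ equals $\mathbb E\exp(-V\|x-x'\|^2/(2\ell^2))$, where $V$ is inverse gamma. This law is self-decomposable (Halgreen, 1979): for each $a\in(0,1]$, $V$ has the law of $aV+V_a$ for some independent $V_a\ge0$. Let $\ell_0\le\ell$ be the reference lengthscale and put $a=\ell_0^2/\ell^2$. Take $c$ to be the mixture of the laws $\mathcal N(0,V_a\ell_0^{-2}I)$. Then $K\circ K_c$ is a multiple of $K_0$ by a factor at most one. For product kernels, do this in each coordinate.

In both parts, $c$ and the normalized $\nu$ are symmetric, and their convolution is the normalized reference measure. The tail conditions follow from

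$$\max(\|\omega\|,\|\zeta\|)\le\max(\|\omega+\zeta\|,\|\omega-\zeta\|).$$

For part 3, take $c=\mathcal N(0,\frac d{d+1}\ell^{-2}I)$. For $\omega$ in the support of $\nu$, the density of $c$ shifted by $\omega$, divided by that of $\mathcal N(0,\ell^{-2}I)$, is at most

$$(1+1/d)^{d/2}\exp\big((d+1)\ell^2\|\omega\|^2/2\big)\le e.$$

Thus $\nu*c\le\sigma_f^2\,\mathcal N(0,\ell^{-2}I)$ as measures, and (6) gives $K\circ K_c\preceq K_0$. The tail of $c$ is smaller than that of the reference. The measure $\nu$ has no mass beyond $B$, because $B\ge1/\ell$. $\square$

### A.3 A Common Dictionary

Define

$$\mathcal F=\big\{f=K^{1/2}z:\ k\text{ dominated},\ z\in\mathbb R^n,\ \|f\|^2+\|z\|^2\le1\big\}.$$

Consider the following vectors, which do not depend on the dominated kernel:

$$a(j,\zeta)=\phi_{-\zeta}\circ(H_0e_j),\qquad a(\omega,\zeta)=\phi_{-\zeta}\circ\big((I-H_0)\phi_{\omega+\zeta}\big).$$

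They are indexed by $\Omega=(\{1,\dots,n\}\sqcup\mathbb R^d)\times\mathbb R^d$. Their coordinates have modulus at most $\sqrt n$.

**Lemma 2 (Representation).** *Let $f\in\mathcal F$, with associated measures $\nu$ and $c$. Let $\pi=(\text{counting measure}\oplus\nu)\otimes c$, which has mass at most $M$. There is a function $G:\Omega\to\mathbb C$ such that*

$$f=\int G\,a\,d\pi,\qquad\int|G|^2d\pi\le1,\qquad\int|a_i|^2d\pi\le l_i\quad\text{for all }i.$$

*In particular, $f_i^2\le l_i$.*

*Proof.* Write $f=Kb$ with $b^\top Kb\le\|z\|^2$, and put $g(\omega)=\phi_\omega^*b$. By (6), $f=\int g(\omega)\phi_\omega\,d\nu$ and $\int|g|^2d\nu\le\|z\|^2$.

For each $\zeta$, split $\phi_\zeta\circ f$ using $I=H_0+(I-H_0)$:

$$\phi_\zeta\circ f=\sum_je^{\mathrm i\langle\zeta,x_j\rangle}f_j\,H_0e_j+\int g(\omega)(I-H_0)\phi_{\omega+\zeta}\,d\nu(\omega).$$

Multiply entrywise by $\phi_{-\zeta}$ and integrate against $c$. This gives the representation, with

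$$G(j,\zeta)=e^{\mathrm i\langle\zeta,x_j\rangle}f_j,\qquad G(\omega,\zeta)=g(\omega).$$

We have $\int|G|^2d\pi\le\|f\|^2+\|z\|^2\le1$. By (6) and domination,

$$\begin{aligned}\int|a_i|^2d\pi&=\big[H_0^2+(I-H_0)(K\circ K_c)(I-H_0)\big]_{ii}\\&\le\big[(K_0^2+K_0)(K_0+I)^{-2}\big]_{ii}=l_i.\end{aligned}$$

The last claim is the Cauchy–Schwarz inequality. $\square$

**Lemma 3 (Random Rounding).** *There is a finite set $\mathcal A\subset\mathbb C^n$, independent of $S$, with $\log|\mathcal A|\le Cd\Lambda$ and the following property. For each $f\in\mathcal F$, there are jointly distributed random vectors $Y\in\mathbb C^n$ and $Y'\in\mathcal A$ with*

$$\|\mathbb EY-f\|_\infty\le\frac1{2000n},\qquad\mathbb E|Y_i|^2\le2l_i,\qquad\|Y-Y'\|_\infty\le\frac1{1000n}.$$

*Proof.* Call an index in $\Omega$ *good* if its frequencies ($\zeta$, and $\omega$ when present) have norm at most $B$. By Definition 2, the other indices have $\pi$-measure at most $M\tau+\rho\tau\le2M\tau$.

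Let $Z=\int(|G|^2+1/M)\,d\pi\le2$. Draw an index with density $(|G|^2+1/M)/Z$ relative to $\pi$, and set

$$Y=\frac{ZG}{|G|^2+1/M}\;a\;\mathbf 1_{\rm good}.$$

Then $\mathbb EY=\int_{\rm good}Ga\,d\pi$. The Cauchy–Schwarz inequality bounds each coordinate of $\mathbb EY-f$ by $\sqrt{2nM\tau}\le1/(2000n)$. Also,

$$\mathbb E|Y_i|^2\le Z\int\frac{|G|^2}{|G|^2+1/M}\,|a_i|^2\,d\pi\le2l_i.$$

Every value of $Y$ has the form $wa$, where $w\in\mathbb C$, $|w|\le\sqrt M$, and $a$ has a good index. In the supremum norm, $wa$ is $\sqrt n$-Lipschitz in $w$ and $2\sqrt{Mn}\,R$-Lipschitz in each frequency. Euclidean nets for $w$ and the frequencies therefore give a $1/(1000n)$-net $\mathcal A$ of all such vectors, with

$$|\mathcal A|\le(n+1)(CM^2)^2(1+CM^2BR)^{2d}.$$

This set does not depend on $f$. Let $Y'$ be a point of $\mathcal A$ nearest to $Y$. $\square$

### A.4 Proof of Theorem 1

For a function $v$ on $\{1,\dots,n\}$, write $Pv=\sum_ip_iv_i$ and $\hat Pv=m^{-1}\sum_{j}v_{i_j}$. We identify sets with their indicators. For $f\in\mathcal F$, put $h_i=|f_i|/\sqrt{p_i}$. Then

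$$Ph^2=\|f\|^2,\qquad\hat Ph^2=\|S^\top f\|^2,$$

and Lemma 2 gives $h_i\le\sqrt D$.

Let $r_j=0.95^j\sqrt D$, and let $J$ be the largest index with $r_J\ge1/5$. Thus $J\le C\log(2D)$. Set

$$\alpha=\frac1{50D},\qquad Q=\lceil8\log(1/\alpha)\rceil,\qquad N_j=\lceil51200\,D/r_j^2\rceil.$$

**Step 1: Approximate level sets.** Fix $f\in\mathcal F$ and $1\le j\le J$. Let $\bar Y$ and $\bar Y'$ be the averages of $N_j$ independent copies of the pair in Lemma 3. Since $\mathbb E|Y_i|^2\le2Dp_i$, Chebyshev's inequality gives

$$\Pr\big(|\bar Y_i-\mathbb EY_i|>r_j\sqrt{p_i}/80\big)\le\tfrac14.$$

The bias and the rounding error total at most $3/(2000n)$. By (7) and $r_j\ge1/5$, this is less than $r_j\sqrt{p_i}/80$. So for each $i$, with probability at least $3/4$,

$$\left|\frac{|\bar Y'_i|}{\sqrt{p_i}}-h_i\right|\le\frac{r_j}{40}<\frac{r_j}{38}=\frac{r_{j-1}-r_j}2.$$

Form $Q$ independent averages of this kind. Let $T_j$ be the set of $i$ for which more than half of them satisfy $|\bar Y'_i|/\sqrt{p_i}>(r_{j-1}+r_j)/2$. By Hoeffding's inequality, at least half of the averages fail at a given $i$ with probability at most $e^{-Q/8}\le\alpha$. Hence $v_j(i)=\Pr(i\in T_j)$ satisfies

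$$\mathbf 1[h_i>r_{j-1}]-\alpha\le v_j(i)\le\mathbf 1[h_i>r_j]+\alpha.\tag{8}$$

The set $T_j$ is determined by a list of $QN_j$ elements of $\mathcal A$. It therefore lies in a family $\mathcal T_j$ that depends on neither $f$ nor $S$, and

$$\log|\mathcal T_j|\le C\,\frac D{r_j^2}\,d\Lambda\log(2D).\tag{9}$$

**Step 2: One event for all kernels.** For a fixed set $T$ and $b>0$, the multiplicative Chernoff bound gives, with probability at least $1-e^{-b}$,

$$\hat PT\ge PT-\sqrt{2b\,PT/m}\ge0.8\,PT-\frac{5b}{2m}.$$

Take $b_j=\log(2^j|\mathcal T_j|/\delta)$. By a union bound, with probability at least $1-\delta$ this inequality holds with $b=b_j$ for every $j\le J$ and every $T\in\mathcal T_j$.

Fix a sample in this event. For any $f\in\mathcal F$, apply the inequality to $T_j$ and average over the auxiliary randomness of Step 1. This gives

$$\hat Pv_j\ge0.8\,Pv_j-\frac{5b_j}{2m}.\tag{10}$$

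**Step 3: Summing the levels.** Let $w_j=r_j^2-r_{j+1}^2$ and $v=\sum_{j=1}^Jw_jv_j$. Note that $\sum_jw_j\le D$. The upper bound in (8) telescopes to

$$v\le h^2+0.02.$$

For a lower bound, suppose $r_t<h_i\le r_{t-1}$ with $t\ge1$. The left indicator in (8) then equals one for all $j\ge t+1$, so $v(i)\ge r_{t+1}^2-r_{J+1}^2-\alpha D$. Since $r_{t+1}\ge0.95^2h_i$ and $r_{J+1}<1/5$,

$$v\ge0.814\,h^2-0.06.$$

This also holds where $h_i=0$.

By (9) and $\sum_jjr_j^2\le CD$,

$$\sum_{j=1}^Jw_j\frac{5b_j}{2m}\le\frac{CD}m\left(d\Lambda\log^2(2D)+\log\frac1\delta\right)\le0.05,$$

provided the constant in (5) is large enough. Summing (10) with weights $w_j$ now gives

$$\|S^\top f\|^2\ge0.8\big(0.814\|f\|^2-0.06\big)-0.05-0.02\ge\|f\|^2-\tfrac12,$$

where the last step uses $\|f\|\le1$.

Finally, let $k$ be dominated and let $z^\top(K+I)z=1$. Then $f=K^{1/2}z$ lies in $\mathcal F$, and the last display gives $\|S^\top K^{1/2}z\|^2+\|z\|^2\ge1/2$. By homogeneity this is (4). $\square$

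### A.5 Proof of Proposition 2

We first recall the argument for one matrix. Let $K\succeq0$ and $H=K(K+I)^{-1}$, and suppose $H_{ii}\le D'p_i$ for all $i$. Then

$$\Pr(S\text{ is not accurate for }K)\le ne^{-m/(8D')}.\tag{11}$$

To prove this, put $X_j=H^{1/2}e_{i_j}e_{i_j}^\top H^{1/2}/p_{i_j}$. Then $\mathbb EX_j=H$ and $\mathbb EX_j^2\preceq D'I$. Condition (4) is equivalent to $\lambda_{\max}(mH-\sum_jX_j)\le m/2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\log\mathbb Ee^{-\theta X_j}\preceq-\theta H+\tfrac12\theta^2D'I\qquad(\theta>0).$$

For independent symmetric matrices $Z_j$, the master bound of Tropp (2012, Theorem 3.6) states that

$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jZ_j\big)\ge t\Big)\le e^{-\theta t}\operatorname{Tr}\exp\big(\textstyle\sum_j\log\mathbb Ee^{\theta Z_j}\big).$$

Apply it to the summands $mH,-X_1,\dots,-X_m$, with $t=m/2$ and $\theta=1/(2D')$. This gives (11).

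Part 1 follows from (11) and Lemma 1, with $D'=D$.

For part 2, observe that (4) says $\|f\|^2\le2\|S^\top f\|^2+1$ whenever $ff^\top\preceq K$. Accuracy thus passes to smaller matrices in the semidefinite order, and we may take $s=\rho$.

Compare each entry of $K$ with each positive multiple of $1/(2n^2)$ up to $\rho$. This gives at most $2n^4\rho$ affine inequalities in $A$. On a space of dimension $r$, they have at most $(1+2n^4\rho)^r$ truth patterns. For each pattern that occurs in the family, choose one kernel matrix $K'$ of the family with that pattern.

Every $K$ with the same pattern satisfies $K\preceq K'+I/(2n)$. By Lemma 1 and (7), the ridge leverage scores of $K'+I/(2n)$ are at most $l_i+1/(2n)\le2Dp_i$. Apply (11) with $D'=2D$ and take a union bound over the patterns. $\square$

## B Predictive Mean Estimation using Sketching

We return to the original units. Put

$$E=K-L_\gamma,\qquad\Sigma=K+\sigma_\xi^2I,\qquad\Sigma_S=L_\gamma+\sigma_\xi^2I.$$

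The Woodbury identity gives

$$E=\gamma K^{1/2}\big(K^{1/2}SS^\top K^{1/2}+\gamma I\big)^{-1}K^{1/2}\succeq0.\tag{12}$$

Under (4), it follows that

$$E\preceq2\gamma K(K+\gamma I)^{-1}\preceq\varepsilon\sigma_\xi^2I.\tag{13}$$

Since $\Sigma=\Sigma_S+E$ and $\Sigma_S\succeq\sigma_\xi^2I$,

$$\Sigma_S^{-1}-\Sigma^{-1}=\Sigma^{-1}W\Sigma^{-1},\qquad0\preceq W:=E+E\Sigma_S^{-1}E\preceq\varepsilon'\sigma_\xi^2I.\tag{14}$$

Let $b=\Sigma^{-1}k_*$. Then

$$\mathrm{Var}(x_*)=\big[k(x_*,x_*)-2b^\top k_*+b^\top Kb\big]+\sigma_\xi^2\|b\|^2.$$

The bracket is nonnegative because $k$ is positive semidefinite. Together with $\Sigma\succeq\sigma_\xi^2I$, this yields

$$\sigma_\xi^2\|\Sigma^{-1}k_*\|^2\le\mathrm{Var}(x_*),\qquad\sigma_\xi^2\|\Sigma^{-1}y\|^2\le q(y).\tag{15}$$

*Proof of Theorem 2.* On the event of Theorem 1, (14) and (15) give

$$|\mu_S(x_*)-\mu(x_*)|\le\varepsilon'\sigma_\xi^2\,\|\Sigma^{-1}k_*\|\,\|\Sigma^{-1}y\|\le\varepsilon'\sqrt{\mathrm{Var}(x_*)\,q(y)}.\qquad\square$$

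## C Predictive Variance Estimation using Sketching

*Proof of Theorem 3.* By (14), $\mathrm{Var}(x_*)-\mathrm{Var}_S(x_*)=b^\top Wb$. This lies between $0$ and $\varepsilon'\sigma_\xi^2\|b\|^2$, which is at most $\varepsilon'\,\mathrm{Var}(x_*)$ by (15). $\square$

## D Negative Log Marginal Likelihood Approximation

*Proof of Theorem 4.* We have

$$2(\mathcal L_S-\mathcal L)=y^\top(\Sigma_S^{-1}-\Sigma^{-1})y-\log\det\big(I+\Sigma_S^{-1/2}E\,\Sigma_S^{-1/2}\big).$$

For every sampling matrix, the quadratic term is nonnegative and the log-determinant lies in $[0,\operatorname{Tr}E/\sigma_\xi^2]$.

If $S$ is accurate for $K$, then (14) and (15) bound the quadratic term by $\varepsilon'q(y)$. This proves the upper inequality.

If $S$ is accurate for $K_0$, then Lemma 1 and (13), the latter applied to $K_0$, give

$$\operatorname{Tr}E\le\operatorname{Tr}(K_0-L_{0,\gamma})\le2\gamma d_{\rm eff}\le\varepsilon\sigma_\xi^2d_{\rm eff}$$

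for every dominated kernel. This proves the lower inequality. $\square$

*Proof of Corollary 1.* By Proposition 2(1), with probability at least $1-2\delta$ the sketch is accurate for both $K_0$ and the kernel of $\theta^\star$. The preceding proof then gives the lower inequality on all of $\Theta$ and the upper inequality at $\theta^\star$. Therefore

$$\mathcal L(\hat\theta)-\frac\varepsilon2d_{\rm eff}\le\mathcal L_S(\hat\theta)\le\mathcal L_S(\theta^\star)\le\mathcal L(\theta^\star)+\frac{\varepsilon'}2q_{\theta^\star}(y).\qquad\square$$

## E Optimality of the Sketch Size

*Proof of Theorem 5.*

**Step 1: The dataset.** Put $t=\sqrt{2\log(10n)}$ and $s=20/(u(d-1))$. Place $u$ inputs at each location

$$t(je_d+e_a),\qquad1\le j\le g,\quad1\le a\le d-1.$$

We call $j$ the group of the location. The reference kernel is $k_{s,I}$.

For any collection of at most $n$ points at mutual distance at least $t$, the unit-amplitude RBF matrix has off-diagonal entries at most $1/(10n)$. It is therefore $\succeq0.9I$. So $K_0$ has $g(d-1)$ eigenvalues of size at least $0.9us=18/(d-1)$, which gives $d_{\rm eff}\ge g/2$. Also $d_{\rm eff}\le\operatorname{Tr}K_0=20g$. The quantities $M$, $R$ and $B$ can be bounded by a polynomial in $n$, so $\Lambda=O(\log n)$.

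**Step 2: A kernel that the sketch misses.** The hypothesis implies $m<g(d-1)/2$. Hence in some group $j$, at least half of the locations contain no sampled input. Let $U$ be the set of their indices $a$. Let $A$ be diagonal, with zeros on $U$ and ones elsewhere. By Proposition 1, $k=k_{s,A}$ is dominated.

Under $x\mapsto Ax$, these unsampled locations merge into the point $tje_d$, and no other location maps there. Let $v$ be the indicator of the merged inputs, and let $N$ be their number. Then

$$S^\top v=0,\qquad\lambda:=sN\ge10.$$

Distinct images under $A$ remain at distance at least $t$. The bound in Step 1 therefore gives $K\succeq0.9\,s\,vv^\top$.

Write $\sqrt{0.9s}\,v=K^{1/2}z$ with $\|z\|\le1$. Since $S^\top K^{1/2}z=0$, the inverse in (12) has $z$ as an eigenvector with eigenvalue one. Thus $E\succeq0.9\,s\,vv^\top$. As $v^\top Kv=sN^2$, we obtain $v^\top L_\gamma v\le0.1\,sN^2$.

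**Step 3: Failure of the three bounds.** Let $x_*$ be one of the merged inputs, so that $v^\top k_*=sN$. With $\sigma_\xi^2=4$, the Cauchy–Schwarz inequality gives

$$k_*^\top\Sigma_S^{-1}k_*\ge\frac{(v^\top k_*)^2}{v^\top\Sigma_Sv}\ge\frac{s\lambda}{0.1\lambda+4}\ge2s.$$

On the other hand, $q(k_*)=k_*^\top\Sigma^{-1}k_*\le s$ and $0\le\mathrm{Var}(x_*)\le s$. Here $\varepsilon'=3/4$.

- We have $\mathrm{Var}_S(x_*)\le-s<0$, which violates Theorem 3.
- For $y=k_*$, the error of the mean is at least $s$, while Theorem 2 allows at most $3s/4$.
- For $y=wk_*$, the quadratic part of $2(\mathcal L_S-\mathcal L)$ is at least $w^2s$, while $\varepsilon'q(y)\le3w^2s/4$. The log-determinant does not depend on $w$, so Theorem 4 fails for large $w$. $\square$
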